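# Exact posterior sampling at linear cost with localized computations of differential equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a differential equation with local interactions on a ring of $n$ components, whose initial condition is inferred from noisy partial observations. Liu and Tong used local computations to reduce the cost of one Metropolis-within-Gibbs sweep for this problem to $O(n)$. They expected that the whole inference could be done at this cost. We prove that it can, and without bias: we construct an algorithm that returns an exact sample from the joint posterior at expected cost $O(n)$. We assume no log-concavity, weak coupling or decay of posterior correlations. The time horizon and noise level are arbitrary, and both states and data may be unbounded. For Lipschitz drift and additive noise, one sample costs a constant number of forward solves, uniformly in $n$ and in the time step. At a fixed time step, the result also covers multiplicative noise and the Lorenz 96 model. The algorithm samples two overlapping subdomains recursively and splices the samples at a random point of the overlap. A rarely used correction step makes the splice exact.

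## 1 Introduction

### 1.1 Inverse problem and the cost of sampling

In a Bayesian inverse problem, a forward model links unknown parameters to noisy data, and uncertainty is quantified by sampling the posterior. In data assimilation the parameter is the initial state of a spatially extended system, and its dimension $n$ grows with the domain. One forward simulation costs $O(n)$. A sampler cannot be cheaper in order, since it must write down its output. The question is whether it has to be more expensive.

Liu and Tong [1] studied this question for a stochastic differential equation (SDE) on a ring. A change in one block of the initial condition has little effect far from that block, so a Metropolis-within-Gibbs (MwG) proposal can be evaluated by a local solve. Their accelerated sampler, a-MwG, costs $O(n)$ per sweep, and they bounded the error of one local solve. They expected a total cost of $O(n)$. The number of sweeps needed for a nonlinear model, and the error in the resulting distribution, were left open.

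### 1.2 Spatial localization and earlier work

Morzfeld, Tong and Marzouk proved dimension independent convergence rates for localized Gaussian posteriors [2], and then for block-wise log-concave ones [3]. The marginal error bounds of Cui, Liu and Tong [4] rest on a locality condition that they verify for strongly log-concave densities. The block particle filter of Rebeschini and van Handel [5] has a dimension-free local bias under weak coupling. More generally, methods that glue local samples together create artificial discontinuities at the seams [6].

Exact samplers of linear cost are known for finite-valued spin systems with strong spatial mixing [7, 8], and there are related results for point processes [9]. For state-space models, where time plays the role of our ring, there is an exact sampler of quadratic cost [10] and an approximate one of cost $O(n\log n)$ [11]. Both bounds use strong mixing conditions.

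Such mixing conditions control the influence of a boundary condition uniformly in its value. In our problem this fails already for linear equations, because a Gaussian conditional mean is unbounded in the conditioning value. Moreover, the interaction range of the posterior grows without bound as the time step decreases.

### 1.3 Exact sampling with local computation

Our main result, Theorem 1, says that locality of the *forward model* is enough: the posterior on the ring can be sampled exactly at expected cost $O(n)$. Repeated calls give independent samples, so there is no burn-in and no localization bias. To our knowledge, no linear bound for sampling these nonlinear posteriors was known, even with an error in total variation. By Proposition 1, a-MwG itself does not achieve one.

The idea is as follows. Cover an interval $I$ by two intervals that overlap in a short zone $O$, and sample their posteriors independently. Follow the left sample up to a point of $O$ and the right sample after it. This gives a configuration on $I$, and the two leftover pieces give a configuration on $O$. The exchange preserves the prior and changes the likelihood mainly near the chosen point. We apply a Metropolis test at many points of $O$ and use the first that passes. This carries almost the entire law of the two samples onto the product of the posteriors on $I$ and $O$, without any normalizing constant being computed.

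The missing part is supplied by a rejection step that is invoked with small probability. For this to work with unbounded states, the subproblems are modified so that they overproduce the rare configurations on which splicing fails. The failure probabilities are then summable over the levels of the recursion, which gives the linear cost.

Several ingredients have precedents. Exchanging parts of two samples is the crossover move of evolutionary Monte Carlo [12]. Divide-and-conquer sampling appears in [13, 14]. Splitting a density into an easy part and a rarely evaluated remainder is classical [15]. Lemma 6 follows the idea of Ruelle's superstability estimates [16]. The locality estimate behind Theorem 2 is a pathwise form of the one in [1].

### 1.4 Organization and preliminaries

Section 2 describes the problem and the assumptions. Section 3 presents the sampler and the theorems. Section 4 treats the two examples of [1], and Section 5 concludes. The proofs are in the Appendix.

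We write $|\cdot|$ for the Euclidean norm and for the number of sites in a set. On a ring, $|i-j|$ is the cyclic distance. The constant $C$ may change from line to line. It depends only on the constant $\kappa$ of Section 2.2, or on the stated bounds for a specific model. Subscripts indicate further dependence.

## 2 Problem setup

### 2.1 Inverse initial value problem for SDE

As in [1], the state consists of $m$ blocks $x_j\in\mathbb R^b$ indexed by the ring $\mathbb Z/m\mathbb Z$, so that $n=mb$. The model and the data are
$$
dx_j=f_j(t,x_{j-1},x_j,x_{j+1})\,dt+\sigma_j(t,x_j)\,dW_j,\qquad y_j=H_jx_j(T)+\xi_j. \tag{1}
$$
The $\xi_j$ are independent standard Gaussian vectors. The noise level is absorbed into the matrices $H_j$, which need not have full rank.

The prior is given by $x_j(0)=\varphi_j(z_{j-1},z_j,z_{j+1})$, where the $z_j\in\mathbb R^b$ are independent standard Gaussian vectors. After enlarging the blocks, this includes every Gaussian prior whose covariance has a banded square root.

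The equation is solved numerically with time step $h$. Let $u_j\in\mathbb R^D$ collect $z_j$ and the standard Gaussian variables that generate the increments of $W_j$. Write $p$ for the standard Gaussian law of any collection of these blocks, and $G_j(u)$ for the computed value of $H_jx_j(T)$. We want to sample
$$
\pi(du)\propto\exp\Big(-\tfrac12\sum_j|y_j-G_j(u)|^2\Big)\,p(du). \tag{2}
$$
A sample of $u$ gives a posterior sample of the initial condition and of the whole trajectory.

### 2.2 Local solves and assumptions

Extend the coefficients and the data periodically to $\mathbb Z$. A *domain* is the ring or a finite interval of $\mathbb Z$. Distinct sites of an interval carry distinct latent blocks, even if they agree modulo $m$.

The *local solve* on a domain $I$ runs the scheme with all states and latent variables outside $I$ set to zero. It returns $G_i^I(u)$ for $i\in I$, and we put
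$$V_i^I(u)=\tfrac12|y_i-G_i^I(u)|^2.$$
On the ring, $G^I=G$.

A local solve on $I$ costs $|I|$ *units*. Drawing or handling one latent block costs one unit, and so does an elementary operation on real numbers. Thus a full forward solve costs $m$ units.

Fix $\kappa\ge1$ and weights $\lambda_1,\dots,\lambda_D>0$ with $\sum_\alpha\lambda_\alpha\le\kappa$. Define
$$
\|u_j\|^2=\sum_\alpha\lambda_\alpha u_{j,\alpha}^2,\qquad a_j=a(u_j)=1+\|u_j\|^2,\qquad A_i(u)=\max_{k\in I}\frac{a_k}{(1+|k-i|)^2}.
$$
We call $a_j$ the *size* of the block.

**Assumption 1.** The following hold for every domain $I$ and every $i\in I$.

(i) $|G_i^I(u)|\le\kappa A_i(u)^\kappa$.

(ii) Let $J\ni i$ be a subinterval of $I$. If $I$ is the ring, $J$ may be any arc, including the whole ring cut open. Let $r$ be the distance from $i$ to the nearest end of $J$ that is not an end of $I$. Then
$$|G_i^I(u)-G_i^J(u_J)|\le\kappa A_i(u)^\kappa e^{-r/\kappa}.$$

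(iii) We have
$$|G_i^I(u)-G_i^I(u')|\le\kappa\,(A_i(u)+A_i(u'))^q\sum_{k\in I}e^{-|k-i|/\kappa}\|u_k-u'_k\|,$$
where either $q=0$, or $q=\kappa$ and $D\le\kappa$.

This assumption concerns only the forward solver. It is verified in Sections 3.4 and 3.5.

**Assumption 2.** The data, which may be random, satisfy
$$\mathbf E\exp\Big(\kappa^{-1}\sum_{j\in J}|y_j|^2\Big)\le\kappa^{|J|}$$
for every arc $J$ of the ring.

For a suitable $\kappa$, this holds for bounded deterministic data and for any bounded signal plus Gaussian noise. The data need not come from the model. Assumption 2 is used only to bound the cost.

### 2.3 a-MwG and its complexity in total variation

A bounded number of sweeps may be enough for typical marginals. It is not enough for the joint posterior, even without interactions.

**Proposition 1.** Let $b=1$, $f_j=\sigma_j=0$, $x_j(0)=z_j$ and $H_j=\sqrt s$, and draw the data from the model. Start a-MwG from the prior and run at most $n^\beta$ sweeps, where $0<\beta<s/(1+s)$. Then the total variation distance between the law of the iterate given $y$ and the posterior tends to $1$ in probability.

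For accurate observations, a-MwG therefore needs nearly $n^2$ block updates to be accurate in this sense.

## 3 Exact sampling with local computation

The construction uses constants $Y\ge1$, $\Lambda\ge Y$ and $\ell_0$. They are chosen sufficiently large, in this order, as functions of $\kappa$ alone.

### 3.1 Cutting the domain

Call a site $c$ *good* if $\sum_{j\in J}|y_j|^2\le Y|J|$ for every interval $J\subset\mathbb Z$ containing $c$.

We build a tree of domains that depends only on the data. Its root is the ring. A node of length $\ell$ is cut at a good site $c$, with
$$
g=\lceil(\log\ell)^{3/4}\rceil,\qquad O=[c-g,c+g].
$$
We call $O$ the *zone* of the cut.

- If $m\ge\ell_0$ and a good site exists, cut the ring at one. Its only child is $[c-g,c+m+g]$, which has a copy of $O$ at each end.
- Every interval node $[j_-,j_+]$ has a zone at each end. Cut it if $\ell\ge\ell_0$, both end zones have length at most $\ell/100$, and its middle third contains a good site $c$. Its children are $[j_-,c+g]$ and $[c-g,j_+]$.

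All other nodes are leaves.

### 3.2 Modified local posteriors

Each cut modifies the posterior on all nodes below it. Let $d_j$ be the distance from $j$ to $c$ in the node being cut, taken cyclically if that node is the ring. Put $\nu=4\kappa+1$ and $\gamma=g^{1/(4\nu)}$. The cut contributes:

- a *cap* $(\gamma+d_j)^\nu$ on the likelihood term at $j$;
- a *site factor* $\exp\big(a_j^{1/4}\,\mathbf 1\{a_j>(g+d_j)^2\}\big)$ at $j$;
- a *zone factor* $\exp\big(\sqrt g\,\mathbf 1\{\sum_{j\in O}a_j>2\Lambda|O|\}\big)$ on each copy of $O$.

For a node $I$, let $U_I$ be the sum over $i\in I$ of the minimum of $V_i^I$ and the caps at $i$ from the proper ancestors of $I$. Let $\beta_I\ge1$ be the product of the site factors from those ancestors and the zone factors of the two end zones. Define
$$
w_I=\beta_Ie^{-U_I},\qquad\mu_I(du)\propto w_I(u)\,p(du).
$$
The root has no modifications, so its law is $\pi$.

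Leaves are sampled directly. Rejection from the prior would be too slow where the data are large, and we need the following bound instead.

**Proposition 2.** Under Assumption 1, for every $\theta>0$, each $\mu_I$ can be sampled exactly at expected cost at most
$$\exp\Big(\theta\sum_{j\in I}|y_j|^2+C_\theta|I|\Big).$$
The constant $C_\theta$ does not depend on $Y$, $\Lambda$ or $\ell_0$.

We use this with $\theta=1/(10\kappa)$.

### 3.3 Splicing

Fix a node $I$ that is cut at $c$. Its children contain one copy of each site outside $O$, and two copies of $O$. One copy of $O$ is the right end of a child and the other is the left end of a child.

Write a joint configuration of the children as $\omega=(u,v)$, where $v$ lists the entries of the latter copy and $u$ lists all the others. Thus $u$ is indexed by $I$ and $v$ by $O$. The *position* of an entry is its index in $I$.

We use three weights on these configurations:

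- $S(\omega)$ is the product of the weights of the children.
- $S_0(\omega)\le S(\omega)$ is the same product without the modifications from the present cut.
- $Q(\omega)=w_I(u)w_O(v)$. Here $w_O$ uses the local solve on $O$ and the caps and site factors inherited by $I$. It has no zone factor.

The children provide a sample with density proportional to $S$. We want one with density proportional to $Q$, since its first component has law $\mu_I$.

For $c'\in O$, let $\tau_{c'}$ exchange $u_j$ and $v_j$ for $c'<j\le c+g$. This is the splice at $c'$. It is an involution and preserves $p$.

Call $\omega$ *regular* if every entry at position $j$ has size at most $(g+d_j)^2$, and the sizes of all entries in $O$ sum to at most $4\Lambda|O|$. Let $s_j$ be $|y_j|^2$ plus the total size of the entries at position $j$. A site $c'$ with $|c'-c|\le g/2$ is *calm* if
$$
s_j\le100\Lambda(1+|j-c'|)^2\qquad\text{for all }j\in O.
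$$
For regular $\omega$, put $L=\lfloor\sqrt g\rfloor$. Choose calm sites $c_1<\dots<c_K$ greedily from the left, so that the local domains $B_k=[c_k-L,c_k+L]$ are disjoint. Splices change neither regularity nor the sites $c_k$.

Let $U_{B_k}$ be the sum of the likelihood terms from a local solve on $B_k$, with the caps inherited by $I$. With $(u',v')=\tau_{c_k}\omega$, set
$$
\widehat\Delta_k(\omega)=U_{B_k}(u')+U_{B_k}(v')-U_{B_k}(u)-U_{B_k}(v),\qquad \alpha_k=\min\{1,e^{-\widehat\Delta_k}\}.
$$
Put $\eta=e^{-g^{1/3}}$ and $\varepsilon=e^{-g^{1/4}}$, and define
$$
q_k=e^{-\eta}\alpha_k\prod_{l<k}(1-\alpha_l),\qquad Q_0(\omega)=\sum_{k=1}^KS_0(\tau_{c_k}\omega)\,q_k(\tau_{c_k}\omega). \tag{3}
$$
For irregular $\omega$, put $Q_0(\omega)=0$. Finally, let $\tau_*\omega$ be $\tau_{c_1}\omega$ if $\omega$ is regular, and $\tau_c\omega$ otherwise.

The weight $Q_0$ is what splicing produces. The next result says that it never exceeds the target, and that the remainder is small at every configuration.

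**Proposition 3.** Under Assumption 1, for all data and all $\omega$,
$$
0\le(Q-Q_0)(\tau_*\omega)\le\varepsilon S(\omega).
$$
If $\omega$ is regular, then $\sum_kq_k(\omega)\ge1-2\eta$.

**Algorithm 1: Sample$(I)$.** If $I$ is a leaf, use Proposition 2. Otherwise repeat the following round, with fresh randomness, until a value is returned.

1. Call Sample independently on the children of $I$, and form $\omega$.
2. Perform (a) with probability $1-\varepsilon$, and (b) otherwise.

   (a) *Splice.* End the round if $\omega$ is irregular. Otherwise end it with probability $1-S_0(\omega)/S(\omega)$. Toss coins with success probabilities $\alpha_1(\omega),\dots,\alpha_K(\omega)$. If there is a success and the first is at $k$, return the first component of $\tau_{c_k}\omega$ with probability $e^{-\eta}$.

   (b) *Correction.* Return the first component of $\tau_*\omega$ with probability
   $$\frac{(1-\varepsilon)(Q-Q_0)(\tau_*\omega)}{\varepsilon S(\omega)}.$$

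In a typical round, the sizes of the entries already show that $S=S_0$. Step 2 then solves the equation only on the small domains $B_k$.

**Theorem 1.** Under Assumption 1, for every $m$ and every $y$, Algorithm 1 applied to the ring stops almost surely and returns a sample whose law is exactly the posterior (2). If Assumption 2 also holds, the expected cost, including the construction of the tree, is at most $Cm$ units. The expectation is over the data and the algorithm, and $C$ depends only on $\kappa$.

### 3.4 Local computation with Euler–Maruyama

For additive noise, the constant is also independent of the time step.

**Theorem 2.** Suppose that $f_j(t,\cdot)$ and $\varphi_j$ are uniformly Lipschitz and uniformly bounded at the origin. Suppose that $\sigma_j$ and $H_j$ are uniformly bounded constant matrices, possibly degenerate. Solve (1) by Euler–Maruyama, with $T/h$ a power of two.

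Then Assumption 1 holds with $\kappa$ independent of $m$ and $h$, and so does Assumption 2 for data simulated from this model. Hence an exact posterior sample costs, in expectation, at most a constant multiple of one forward solve. The multiple depends only on $b$, $T$ and the stated bounds.

### 3.5 Local computation with Runge–Kutta and other explicit schemes

Call a family of maps $F$ *polynomially Lipschitz* if, with one constant $C$,
$$|F(0)|\le C,\qquad|F(x)-F(x')|\le C(1+|x|+|x'|)^C|x-x'|.$$

**Theorem 3.** Suppose that $f_j(t,\cdot)$, $\sigma_j(t,\cdot)$ and $\varphi_j$ are polynomially Lipschitz and that the $H_j$ are uniformly bounded. Solve (1) with a fixed step $h$ by Euler–Maruyama or, when $\sigma_j=0$, by an explicit Runge–Kutta method.

Then Assumption 1 holds with $\kappa$ independent of $m$. Hence, for data satisfying Assumption 2, the posterior is sampled exactly at expected cost $O(n)$.

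This includes the Lipschitz equations with multiplicative noise in [1], when their coefficients are uniformly bounded at the origin. Here the constant may depend on $h$.

## 4 Examples

### 4.1 Lorenz 96 model

The first example of [1] is
$$
\dot X_i=X_{i-1}(X_{i+1}-X_{i-2})-X_i+8,\qquad i\in\mathbb Z/n\mathbb Z, \tag{4}
$$
with every second component observed. It has the form (1) with $b=2$. Take a prior with Lipschitz $\varphi_j$, as in Theorem 2, and the fourth order Runge–Kutta scheme.

The drift is not globally Lipschitz, but Theorem 3 applies. Lemma 4 shows that Assumption 2 holds when the true state is drawn from the prior and evolved by the exact flow. So, for every horizon and noise level, exact samples cost $O(n)$ in expectation.

### 4.2 Linearized stochastic flow model

The second example of [1] is a spatially discretized advection–diffusion equation with additive noise. Theorem 2 applies to it, and still applies after any Lipschitz reaction term is added, however strong.

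In [1] the likelihood is averaged over a fixed set of Brownian paths, and the acceptance ratio is then truncated to a window. Algorithm 1 needs neither approximation, because it samples the Brownian increments together with the initial condition.

## 5 Conclusions

For locally interacting differential equations on a ring, exact Bayesian inversion has the same order of cost as forward simulation. This order is optimal, and it requires no structural assumption on the posterior.

The result concerns scaling in $n$. Our constants are very large, and we have not tuned or tested the algorithm. Exactness refers to the posterior of the chosen time discretization, and uniformity in the step is proved only in Theorem 2. The method uses the one-dimensional geometry of [1]. It does not address planar lattices, where conditioning can create phase transitions [17].

## Appendix

Throughout, $\vartheta=1/(4\kappa)$. Since $\sum_\alpha\lambda_\alpha\le\kappa$,
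$$
\mathbf E_p\,e^{\vartheta a_j}\le e,\qquad p(a_j\le1+2\kappa)\ge\tfrac12. \tag{5}
$$
We often use that applying a cap is a nondecreasing, $1$-Lipschitz operation.

### Auxiliary lemmas and their proofs

**Lemma 1.** The following hold for large $\ell_0$.

(a) A child of an interval node of length $\ell$ has length at most $3\ell/4$. A new zone is disjoint from the end zones of its node. In any child, the center of a new zone is at distance at least $g'$ from the zone at the other end, where $g'$ is the half-width of that zone. Each integer belongs to at most two leaves.

(b) In any node, the product of the site factors at $j$ is at most $\exp(6a_j^{11/12})$.

(c) The tree can be built at cost $O(m)$. Evaluating $w_I(u)$ or $U_I(u)$ costs at most $C\sum_{j\in I}(a_j+|y_j|^2)$. The same holds on $O$ and on $B_k$.

**Proof:** (a) The center of a cut of an interval lies in its middle third. The end zones have length at most $\ell/100$, and $g\le\ell/100$. This gives the first three claims, and the third is immediate for the child of the root. A site is duplicated only when it lies in a new zone. From then on it lies in an end zone, so it is never duplicated again.

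(b) An ancestor of length $\ell$ contributes only if $g^2<a_j$, which forces $\log\ell<a_j^{2/3}$. By (a), there are at most $2+4a_j^{2/3}$ such ancestors.

(c) If the sum of $|y_j|^2$ over the ring exceeds $Ym$, no site is good. Otherwise let $e_j$ be the largest sum of $|y_i|^2-Y$ over an interval ending at $j$. It is attained by an interval of length at most $m$, and
$$e_j=|y_j|^2-Y+\max(e_{j-1},0).$$
Running this recursion over two periods, in both directions, identifies the good sites. With a table of the next good site, each of the $O(m)$ nodes is built at cost $O(1)$.

During the recursion, mark the centers of the ancestors' cuts in an array. A cut at distance $d$ affects the site factor at $j$ only if $d<\sqrt{a_j}$. It affects the likelihood term only if $d^\nu<V_j^I$, which implies $d\le C(A_j+|y_j|^2)$. So it suffices to scan that far from $j$. Finally, $\sum_jA_j\le3\sum_ja_j$. $\Box$

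In particular, by (b) and (5), every $w_I$ is integrable.

**Lemma 2.** Let $|c'-c|\le g/2$ and $M=\max_{j\in I}s_j/(1+|j-c'|)^2$. The site and zone factors in $S_0(\omega)$ and in $Q(\tau_{c'}\omega)$ have the same product. Their likelihood terms can be matched in pairs $V,V'$ with equal positions, so that for all $R\ge0$,
$$
\sum_{\text{pairs at distance}\ \ge R\ \text{from}\ c'}|V-V'|\le CM^{2\kappa}e^{-R/(2\kappa)}. \tag{6}
$$
The same bound holds for the terms of $\widehat\Delta_k$ when $c'=c_k$.

**Proof:** A splice only exchanges entries with equal positions, and these have the same inherited site factors. It does not touch the inherited zones. This proves the first claim.

Cut both copies of $O$ between $c'$ and $c'+1$. This divides the children into intervals, and the splice reassembles these intervals into configurations on $I$ and $O$. Match the two terms attached to the same entry before and after reassembly.

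Suppose that the entry is at distance $d$ from $c'$. In both domains $A_i\le M(1+d)^2$, and $|y_i|^2$ obeys the same bound. By Assumption 1(ii), both predicted observations are within $CM^\kappa(1+d)^{2\kappa}e^{-d/\kappa}$ of the prediction from the interval containing the entry. Together with Assumption 1(i), this gives
$$|V-V'|\le CM^{2\kappa}(1+d)^{4\kappa}e^{-d/\kappa}.$$
The two terms have the same inherited caps, and there are at most four pairs for each $d$. Summing proves (6). The same argument applies to the two copies of $B_k$. $\Box$

**Lemma 3.** Under Assumption 2 and for $Y\ge C$, the probability that $k\le m$ given consecutive sites contain no good site is at most $Ce^{-Yk/(20\kappa)}$.

**Proof:** The probability that the sum of $|y_j|^2$ over the ring exceeds $Ym$ is at most $\kappa^me^{-Ym/\kappa}$. Suppose this does not happen. Then every site that is not good lies in an interval of length at most $2m$ on which the mean of $|y_j|^2$ exceeds $Y$, because full periods can be removed.

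Take a minimal cover of the $k$ sites by such intervals. It covers each integer at most twice. Its union $J$ is therefore an interval with $k\le|J|\le5m$ and $\sum_J|y_j|^2>Y|J|/2$.

Hölder's inequality gives
$$
\mathbf E\exp\Big(\frac1{5\kappa}\sum_{j\in J}|y_j|^2\Big)\le\kappa^{|J|}\qquad\text{for every interval with }|J|\le5m. \tag{7}
$$
A union bound over $J$ gives $\sum_{r\ge k}r\kappa^re^{-Yr/(10\kappa)}$, which proves the claim. $\Box$

**Lemma 4.** The Lorenz 96 data of Section 4.1 satisfy Assumption 2 with $\kappa$ independent of $n$.

**Proof:** Fix an arc $J$ of components, an index $i_0\in J$ and $\rho\ge|J|$. Put
$$\psi_i=(1+|i-i_0|/\rho)^{-2},\qquad\mathcal E=\sum_i\psi_iX_i^2.$$
Then $\psi_i\ge1/4$ on $J$, $\sum_i\psi_i\le C\rho$, and $|\psi_{i-1}-\psi_i|\le C\rho^{-1}\psi_i^{3/2}$. Neighboring weights are comparable. Summation by parts in (4) gives
$$
\dot{\mathcal E}=2\sum_i(\psi_{i-1}-\psi_i)X_{i-2}X_{i-1}X_i+2\sum_i\psi_iX_i(8-X_i)\le C\rho^{-1}\mathcal E^{3/2}+C\rho.
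$$
Hence $\mathcal E\le C_1(\mathcal E(0)+\rho)$ on $[0,T]$ for as long as $\mathcal E\le\rho^2$.

Let $r\ge C_2|J|$ and take $\rho=|J|+\sqrt{4C_1r}$. For large $C_2$ we have $\rho\le r$. If $\mathcal E(0)\le r$, continuity then gives $\mathcal E\le2C_1r<\rho^2$ on all of $[0,T]$.

Also $\mathcal E(0)\le C\rho+\sum_j\psi'_j|z_j|^2$, with $0\le\psi'_j\le C$ and $\sum_j\psi_j'\le C\rho$. So, for large $C_2$,
$$\mathbf P\Big(\sum_{i\in J}X_i(T)^2>8C_1r\Big)\le\mathbf P(\mathcal E(0)>r)\le e^{C\rho-r/C}\le e^{-r/(2C)}.$$
Integrating this tail and adding the Gaussian observation noise proves the lemma. $\Box$

### Main lemmas and their proofs

**Lemma 5.** If $\omega$ is regular, then $K\ge\sqrt g/6$. Moreover, $\Delta_k=\log\big(S_0(\omega)/Q(\tau_{c_k}\omega)\big)$ satisfies
$$
|\Delta_k|+|\widehat\Delta_k|\le C_\Lambda,\qquad|\Delta_k-\widehat\Delta_k|\le\eta.
$$

**Proof:** Since $\omega$ is regular and $c$ is good, $\sum_Os_j\le5\Lambda|O|\le15\Lambda g$. Hence
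$$\sum_{c'}\sum_{j\in O}\frac{s_j}{(1+|j-c'|)^2}\le45\Lambda g.$$
There are at least $g$ sites with $|c'-c|\le g/2$, and at most $0.45g$ of them fail to be calm. The greedy choice gives $K\ge g/(4L+2)\ge\sqrt g/6$.

For $j\notin O$ we have $|j-c_k|\ge d_j/2$ and $s_j\le4d_j^2+Y(1+d_j)$. So Lemma 2 applies at $c_k$ with $M\le100\Lambda$. Taking $R=0$ gives the first bound.

In both $\Delta_k$ and $\widehat\Delta_k$, the pairs at distance more than $L/2$ from $c_k$ contribute at most $C_\Lambda e^{-L/(4\kappa)}$. By Assumption 1(i) and (ii), each remaining term of $\Delta_k$ differs from its version on $B_k$ by at most $C_\Lambda L^{4\kappa}e^{-L/(2\kappa)}$. The total is at most $\eta$ when $\ell_0$ is large. $\Box$

The next lemma takes the place of a mixing assumption.

**Lemma 6.** One can choose $\Lambda=CY$ so that the following holds. Let $I'$ be a child, let $c$ be the center of a copy of its newest zone, and put
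$$
Z=\max_J\sum_{j\in J}(a_j-\Lambda),
$$
where $J$ ranges over the subintervals of $I'$ that contain $c$. Then $\mu_{I'}(Z\ge t)\le C_\Lambda e^{-\vartheta t/2}$ for all $t\ge0$.

**Proof:** Fix $J$, and let $\mathcal A_J$ be the event that $J$ attains the maximum and $Z\ge t$. Take $u\in\mathcal A_J$ and write $\Sigma=\sum_Ja_j\ge\Lambda|J|+t$. Maximality gives
$$
a_k\le\Lambda\operatorname{dist}(k,J)\qquad\text{for }k\notin J. \tag{8}
$$
Let $u'$ agree with $u$ outside $J$ and have sizes at most $1+2\kappa$ in $J$. We compare $w_{I'}(u)$ with $w_{I'}(u')$.

*Terms inside $J$.* If $i\in J$ is at distance $d$ from the nearest end of $J$, then (8) gives $A_i(u')\le C+\Lambda/(1+d)$. Since $c$ is good,
$$\sum_{i\in J}V_i(u')\le CY|J|+C_\Lambda.$$

*Terms outside $J$.* Let $d=\operatorname{dist}(i,J)\ge1$. Then
$$A_i(u')\le C\Lambda d,\qquad A_i(u)\le\Lambda d+\Sigma,\qquad|y_i|^2\le Y(\Sigma+d).$$
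By Assumption 1(i) and (iii),
$$|V_i(u')-V_i(u)|\le C_\Lambda(d\Sigma)^Ce^{-d/\kappa}.$$
For a suitable $R=C\log(e\Sigma)$, these differences sum to at most $C_\Lambda$ over $d>R$. The terms $V_i(u')$ with $d\le R$ sum to at most $Y(|J|+2R)+C_\Lambda R^{2\kappa+1}$.

All terms are nonnegative, so these bounds imply
$$
U_{I'}(u')-U_{I'}(u)\le CY|J|+C_\Lambda\big(\log(e\Sigma)\big)^C.
$$

*Factors.* The site factors outside $J$ agree for $u$ and $u'$. By Lemma 1(b), those of $u$ inside $J$ have product at most $\exp(\vartheta\Sigma/4+C|J|)$.

If the zone factor centered at $c$ is active for $u$, then $\Sigma\ge Z\ge\Lambda|O|\ge g$. So this factor is at most $e^{\sqrt\Sigma}$. The other zone factor agrees for $u$ and $u'$ unless $J$ meets that zone. In that case it is at most $e^{|J|}$ by Lemma 1(a).

All factors of $u'$ are at least $1$. Altogether,
$$
w_{I'}(u)\le C_\Lambda\exp(CY|J|+\vartheta\Sigma/2)\,w_{I'}(u').
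$$

Average over the allowed values of $u'_J$, which have prior probability at least $2^{-|J|}$, and then integrate over $u$. By (5),
$$
\mu_{I'}(\mathcal A_J)\le C_\Lambda e^{CY|J|}\,\mathbf E_p\big[e^{\vartheta\Sigma/2};\ \Sigma\ge\Lambda|J|+t\big]\le C_\Lambda e^{(CY+1-\vartheta\Lambda/2)|J|}e^{-\vartheta t/2}.
$$
The constant $C$ in the exponent does not depend on $\Lambda$. Choose $\Lambda$ so that the coefficient of $|J|$ is at most $-1$, and sum over $J\ni c$. $\Box$

**Lemma 7.** Fix the data, and let $\mathcal C(I)$ be the expected cost of Sample$(I)$. Suppose that $I$ has length $\ell$, is not a leaf, and that its children are sampled exactly. Then $I$ is sampled exactly, and
$$
\mathcal C(I)\le\frac1{1-(\log\ell)^{-2}}\Big(\sum_{I'\text{ child of }I}\mathcal C(I')+\frac{C_\Lambda\,\ell}{(\log\ell)^2}\Big). \tag{9}
$$

**Proof:** *Exactness.* By Proposition 3, the probability in step (b) lies in $[0,1]$. Splices preserve regularity and the sites $c_k$. Hence $\tau_*$ and the maps $\omega\mapsto\tau_{c_k(\omega)}\omega$ are involutions that preserve $p$ on their domains.

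Let $N=\int S\,dp$. In one round, step (a) produces a pair with subprobability density $(1-\varepsilon)Q_0/N$. Step (b) produces one with density $(1-\varepsilon)(Q-Q_0)/N$. The sum is a positive multiple of $Q$. The rounds are independent, so the algorithm stops almost surely and its output has law $\mu_I$.

*Success probability.* Call $\omega$ *quiet* if every entry at position $j$ has size at most $(\gamma+d_j)^2$, and neither zone factor of the present cut is active. A quiet configuration is regular, and its new site factors are inactive. It satisfies $A_i\le(\gamma+d_i)^2$, so for large $\ell_0$,
$$
V_i\le Y(1+d_i)+\kappa^2(\gamma+d_i)^{4\kappa}\le(\gamma+d_i)^\nu.
$$
Thus the new caps are inactive too, and $S(\omega)=S_0(\omega)$.

Suppose that $Z<\gamma$ at both copies of $c$. Then every entry at position $j$ has size at most $\gamma+\Lambda(1+d_j)$, and each copy of $O$ has total size at most $\Lambda|O|+\gamma$. So $\omega$ is quiet. By Lemma 6, the probability that $\omega$ is not quiet or that step (b) is chosen is at most
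$$\delta=\varepsilon+C_\Lambda e^{-\vartheta\gamma/2}.$$
Both $\delta$ and $\eta$ decay faster than any power of $\log\ell$. By Proposition 3, a round succeeds with probability at least $1-\delta-2\eta\ge1-(\log\ell)^{-2}$.

*Cost of a round.* Store each sample as a doubly linked list, together with the sum of its sizes. A splice, including the update of this sum, costs $O(g)$.

Let $\Sigma$ be the total size of $\omega$. Lemma 6 gives $\mathbf E\Sigma^2\le C_\Lambda\ell^2$. To test whether $\omega$ is quiet, it suffices to inspect the zone and the entries with $d_j<\sqrt\Sigma$. This has expected cost at most $C_\Lambda\sqrt\ell$. For quiet $\omega$, step (a) costs at most $C_\Lambda g$.

Every other case needs $O(g)$ evaluations of $S$, $S_0$, $Q$ and the $q_k$. By Lemma 1(c), these cost at most $Cg(\Sigma+Y\ell)$. By Cauchy–Schwarz, their contribution to the expectation is at most $C_\Lambda g\ell\sqrt\delta$.

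So one round costs at most $C_\Lambda\ell/(\log\ell)^2$ in expectation, in addition to the recursive calls. Wald's identity gives (9). $\Box$

### Proofs of propositions and theorems

**The proof of Proposition 1:** Choose $\beta<\beta'<s/(1+s)$ and put $t=\sqrt{2\beta'\log n}$. The posterior means are independent $\mathcal N(0,s/(1+s))$ variables, and the posterior variances are at most $1$. Let $j$ maximize the posterior mean. That mean exceeds $t$ by an amount that diverges in probability. So the posterior probability of $\{x_j>t\}$ tends to $1$.

The $j$-th component of the iterate is one of at most $n^\beta+1$ prior draws, all independent of $y$. It exceeds $t$ with probability at most $(n^\beta+1)n^{-\beta'}\to0$. $\Box$

**The proof of Proposition 2:** Let $\theta<1$, $\ell=|I|$ and $E=\ell+\sum_I|y_j|^2$. Write $U=U_I$ and $\|u\|^2=\sum_j\|u_j\|^2$.

*Reduction to few coordinates.* Suppose first that $q=0$. By Assumption 1(iii) and Young's inequality, $\sqrt U$ is Lipschitz for $\|\cdot\|$ with a constant $C_0$. Put $\kappa_\theta=1+C_0^2/\theta$. Write $u=\bar u+\tilde u$, where $\bar u$ retains the coordinates with $\lambda_\alpha>1/(4\kappa_\theta)$. Then
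$$
(1-\theta)U(\bar u)-C_0^2\theta^{-1}\|\tilde u\|^2\le U(u)\le(1+\theta)U(\bar u)+2C_0^2\theta^{-1}\|\tilde u\|^2. \tag{10}
$$
If $q=\kappa$, take $\bar u=u$ and $\tilde u=0$. In both cases $\bar u$ has at most $C_\theta$ coordinates per site.

*The minimum energy.* Let $F(\bar u)=|\bar u|^2/2+U(\bar u)$ and $F_*=\min F$. Since $F_*\le F(0)\le\kappa^2E$, a minimizer lies in a set
$$\{|\bar u_j|^2\le N_j\text{ for all }j\},$$
with integers $N_j\ge1+|y_j|^2$ and $\sum_jN_j\le CE$. There are at most $(CE/\ell)^\ell$ such integer vectors.

Fix one, and put $M_i=\sum_kN_k/(1+|k-i|)^2$. Then $\sum_iM_i\le CE$ and $M_i\le(1+|i-k|)^2M_k$. On the set $\{|\bar u_j|\le2\sqrt{N_j}\text{ for all }j\}$, Assumption 1(i) and (iii) give
$$
|F(\bar u)-F(\bar u')|\le C\sum_kM_k^{2\kappa}|\bar u_k-\bar u'_k|.
$$
So moving each block $k$ by at most $M_k^{-2\kappa}$ changes $F$ by at most $C\ell$.

By the arithmetic–geometric mean inequality, $\prod_kM_k\le(CE/\ell)^\ell$. Put $\Gamma=(eE/\ell)^{C_\theta\ell}$. For large $C_\theta$, grids of the above resolution for all the integer vectors have at most $\Gamma$ points in total. Searching them yields a number $F_-$ with $F_*-C\ell\le F_-\le F_*$. Integrating over a neighborhood of a minimizer with the same resolution gives
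$$
\int e^{-(1+\theta)F}\,d\bar u\ge e^{-(1+\theta)F_*}/\Gamma. \tag{11}
$$

*Rejection.* With respect to $d\bar u\,p(d\tilde u)$, the target has unnormalized density $e^{-|\bar u|^2/2}w_I(u)$. Each zone factor is at most $e^\ell$. So Lemma 1(b) gives
$$\beta_I\le\exp\big(C_\theta\ell+\theta|\bar u|^2/4+\|\tilde u\|^2\big).$$
By (10), the target density is at most
$$
\exp\big(C_\theta\ell-(1-\theta)F_-\big)\,\exp\big(-\theta|\bar u|^2/4+\kappa_\theta\|\tilde u\|^2\big).
$$
The second factor defines a Gaussian measure with independent coordinates. Its total mass is at most $e^{C_\theta\ell}$, because $2\kappa_\theta\lambda_\alpha\le1/2$ for the coordinates of $\tilde u$ and $\sum_\alpha\lambda_\alpha\le\kappa$. Use it as a rejection envelope.

By (10), (11), Jensen's inequality in $\tilde u$, and $\beta_I\ge1$, the target has mass at least $e^{-(1+\theta)F_*-C_\theta\ell}/\Gamma$. The expected number of trials is therefore at most $\Gamma e^{2\theta\kappa^2E+C_\theta\ell}$.

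By Lemma 1(c), a trial or a grid evaluation has expected cost at most $C_\theta E$. Finally, $\log\Gamma\le\theta E+C_\theta\ell$ after enlarging the last constant. Replacing $\theta$ by $\theta/C$ completes the proof. $\Box$

**The proof of Proposition 3:** *Regular configurations.* Let $\omega$ be regular and put $\omega^k=\tau_{c_k}\omega$. This splice leaves $B_l$ unchanged for $l<k$, so $\alpha_l(\omega^k)=\alpha_l(\omega)$. It reverses the sign of $\widehat\Delta_k$, so
$$e^{\widehat\Delta_k(\omega^k)}\alpha_k(\omega^k)=\alpha_k(\omega).$$
Also $S_0(\omega^k)=Q(\omega)e^{\Delta_k(\omega^k)}$. Substituting in (3) gives
$$
Q_0(\omega)=Q(\omega)\sum_{k=1}^Ke^{\Delta_k(\omega^k)-\widehat\Delta_k(\omega^k)-\eta}\;\alpha_k(\omega)\prod_{l<k}(1-\alpha_l(\omega)).
$$
By Lemma 5, each exponential lies in $[e^{-2\eta},1]$. For large $\ell_0$, the same lemma gives
$$\prod_{k}(1-\alpha_k)\le(1-e^{-C_\Lambda})^{\sqrt g/6}\le\eta.$$
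Hence $\sum_kq_k\ge1-2\eta$ and $0\le Q-Q_0\le3\eta Q$ on the regular set. Finally,
$$
3\eta\,Q(\tau_{c_1}\omega)\le3\eta e^{C_\Lambda}S_0(\omega)\le\varepsilon S(\omega).
$$

*Irregular configurations.* Here $Q_0(\tau_c\omega)=0$. Let $\rho$ be the maximum of $1$ and the ratios $a/(g+d_j)^2$ over all entries, where $a$ is the size of the entry and $j$ its position.

If $\rho>1$, a new site factor is at least $\exp(\sqrt g\,\rho^{1/4})$. If $\rho=1$, irregularity makes a new zone factor active, and this has the same lower bound.

Apply Lemma 2 at $c$, with $M\le2Y\rho g^2$. For a suitable $R=C_\Lambda\log(\rho g)$, the sum in (6) is at most $1$. The new caps can only lower the terms of $S$. Within distance $R$ of $c$, each term of $S$ is at most $(\gamma+R)^\nu$, and each term of $Q$ is nonnegative. Therefore
$$
\log\frac{Q(\tau_c\omega)}{S(\omega)}\le1+C(\gamma+R)^{\nu+1}-\sqrt g\,\rho^{1/4}.
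$$
Since $\gamma^{\nu+1}\le g^{3/10}$, the right side is at most $-g^{1/4}=\log\varepsilon$ for large $\ell_0$, uniformly in $\rho\ge1$. $\Box$

**The proof of Theorem 1:** Exactness follows from Proposition 2 and Lemma 7, by induction from the leaves of the finite tree.

By Lemma 1(a), the sum of $(\log|I|)^{-2}$ over the internal nodes of any branch is bounded. Each integer belongs to at most two leaves, and the child of the root has length at most $2m$. Hence
$$
\sum_{I\text{ internal}}\frac{|I|}{(\log|I|)^2}\le Cm. \tag{12}
$$
Iterating (9) bounds the expected cost for fixed data by $C_\Lambda m$ plus $C$ times the sum of the leaf costs. Every interval leaf contains a good site, namely the center of an end zone. So its cost is at most $e^{C_Y|I|}$. There are three kinds of interval leaves.

*Leaves shorter than $\ell_0$.* There are $O(m)$ of them, and each has bounded cost.

*Leaves with an end zone longer than $|I|/100$.* If that zone comes from a node of length $\ell'$, the leaf costs at most
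$$\exp\big(C_Y(\log\ell')^{3/4}\big)\le C_Y\,\ell'/(\log\ell')^2.$$
Each cut is charged at most twice in this way. By (12), the total is at most $C_Ym$.

*Leaves of length $\ell\ge\ell_0$ with no good site in the middle third.* Here we average over the data. Apply Proposition 2 with $\theta=1/(10\kappa)$, Cauchy–Schwarz, (7), and Lemma 3 with $k\ge\ell/4$. Summing over the possible positions and lengths bounds the expected total by
$$
Cm\sum_{\ell\ge1}e^{C\ell}e^{-Y\ell/(160\kappa)}.
$$
The constant in $e^{C\ell}$ does not depend on $Y$. We fix $Y$ so large that this series converges.

If the root is itself a leaf, then either $m<\ell_0$ and its expected cost is bounded by Assumption 2, or no site is good and the last estimate applies.

Finally, fix $\Lambda$ by Lemma 6, and then fix $\ell_0$. All constants now depend only on $\kappa$. Lemma 1(c) accounts for building the tree. $\Box$

**The proof of Theorem 2:** Generate $W_j$ on the time grid by Lévy's midpoint construction, which takes $O(T/h)$ operations. At level $r$ there are at most $2^r$ basis functions, with standard Gaussian coefficients $\zeta_{r,k}$. They have disjoint supports of length at most $C2^{-r}$ and heights at most $C2^{-r/2}$.

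Give these coefficients the weight $\lambda=2^{-3r/2}$, and give $z_j$ the weight $1$. The sum of the weights is bounded uniformly in $h$. By Cauchy–Schwarz,
$$
h\sum_{t<T}|W_j(t)|+|W_j(T)|\le C\sum_r2^{-r}\Big(\sum_k|\zeta_{r,k}|^2\Big)^{1/2}\le C\|u_j\|.
$$

Let $C_f$ be a Lipschitz constant of the $f_j$ for the maximum of the three block norms. Put $\bar x_j=x_j-\sigma_jW_j$ and
$$\|\bar x_j\|_*=\max_t\,(1+2C_fh)^{-t/h}|\bar x_j(t)|.$$
This is equivalent to the maximum norm in time, uniformly in $h$. Moreover,
$$C_fh\sum_{t'<t}(1+2C_fh)^{t'/h}\le\tfrac12(1+2C_fh)^{t/h}.$$
For two solutions on the same domain, the Euler recursion therefore gives
$$
\|\bar x_j\|_*\le C\max_{|k-j|\le1}\sqrt{a_k}+\tfrac12\max_{|k-j|\le1}\|\bar x_k\|_*, \tag{13}
$$
$$
\|\bar x_j-\bar x'_j\|_*\le C\max_{|k-j|\le1}\|u_k-u'_k\|+\tfrac12\max_{|k-j|\le1}\|\bar x_k-\bar x'_k\|_*. \tag{14}
$$
Iterating (13) yields
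$$\|\bar x_i\|_*\le C\sum_k2^{-|k-i|}\sqrt{a_k}\le C\sqrt{A_i},$$
which proves (i). Iterating (14) proves (iii) with $q=0$.

For (ii), compare the solutions on $I$ and on $J$. Away from the new ends of $J$, (14) holds with its first term equal to zero. After $r$ iterations, use the preceding bound and $A_k\le(1+|k-i|)^2A_i$. The difference at $i$ is at most $C2^{-r}(1+r)\sqrt{A_i}$, as required.

Finally, the same estimate gives $\sum_{i\in J}|G_i|^2\le\sum_k\psi_ka_k$, with $0\le\psi_k\le C$ and $\sum_k\psi_k\le C|J|$. Independence, (5) and Jensen's inequality give Assumption 2 for simulated data, after enlarging $\kappa$. Theorem 1 completes the proof. $\Box$

**The proof of Theorem 3:** Take all weights $\lambda_\alpha$ equal to $1$. The dimension $D$ does not depend on $m$.

The scheme has a fixed number of stages, and each stage couples only nearest neighbors. So $G_i^I$ depends only on the blocks within a fixed distance $R$ of $i$. It is a composition of a fixed number of polynomially Lipschitz maps, and is therefore polynomially Lipschitz. Those blocks have size at most $(1+R)^2A_i$, which gives (i) and (iii).

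In (ii), the difference vanishes for $r>R$, and it is bounded by (i) otherwise. After enlarging $\kappa$, Theorem 1 applies. $\Box$
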